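\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\rL{{\rm L}}
\def\ex{{\rm e}}
\def\CF{{\cal F}}
\def\CA{{\cal A}}
\def\vep{\varepsilon}
\def\Tr{{\rm Tr}\,}
\def\Cum{{\rm Cum}}
\def\vs{\vskip 0.2cm}

\begin{document}
\title{Band formation and upper tails for walks and triangles on Erd\H os-R\'enyi random graphs with large interaction radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random graphs on $N$ vertices with edge probabilities $(c/N)\exp\{-\psi^2((i-j)/R)\}$, where $\psi^2(x)\sim|x|^a$. We assume that $1\ll\log(N/c)\ll R$ and $\rho=R\log^{1/a}(N/c)\ll N$. Let $X$ count the homomorphisms of a fixed connected graph with $v\ge3$ vertices, for instance walks or triangles. We ask what the random graph turns into when $X$ is made large.

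For $a\ge v-2$ we find the asymptotic radius of convergence $g_*$ of the cumulant expansion of $X$, and we show that the exponential random graph model has a phase transition at $g_*$. If $a>v-2$, the graph above the transition is close to a complete band of explicit width of order $\rho$. If $a\le v-2$, it collapses to a graph with order $N^2$ edges.

For $a\ge v-2$ we also obtain the logarithmic upper tail of $X$ with the exact constant. It is Gaussian for deviations $\sqrt{{\rm Var}X}\ll t\le(1-\vep)g_*{\rm Var}X$. Beyond $g_*{\rm Var}X$ it is linear in $t$, provided that $\rho^v\ll t\ll N\rho^{v-1}$. In the linear range, and for $a>v-2$, the conditioned graph contains long, almost complete bands that account for the excess over $g_*{\rm Var}X$.
\end{abstract}

\section{Introduction}

The numbers of walks in a graph are polynomials in the entries of its adjacency matrix. Let $A$ be a symmetric matrix with zero diagonal, indexed by $\rL_N=\{-n,\dots,n\}$, $N=2n+1$. Its entries above the diagonal are independent Bernoulli variables with
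$$
\bP(A_{ij}=1)=\frac cN\,\ex^{-\psi^2((i-j)/R)} .
\eqno(1.1)
$$
Continuing \cite{K08}, Khorunzhiy \cite{K24} studied the variables
$$
X^{(q)}=\Tr A^q,\qquad Y^{(q)}=\sum_{i,j}(A^q)_{ij}
\eqno(1.2)
$$
for $c=o(N)$ and $R=o(N)$. He expressed the limit of each fixed cumulant of $Y^{(q)}$ and $X^{(3)}$ through tree-type diagrams and deduced Gaussian and Poisson limit theorems. He also regarded the series of limiting cumulants as a formal free energy of the exponential random graph model
$$
\mu_g(G)=\frac{\ex^{gX(G)}\,\bP(G)}{Z(g)},\qquad Z(g)=\bE\,\ex^{gX},
\eqno(1.3)
$$
where $X$ is the number of walks.

When all edge probabilities are equal, a reward for walks or triangles makes a sparse graph collapse to an almost complete one. This goes back to Strauss \cite{S}; see \cite{CD} for rigorous results and \cite{ACE} for Hamiltonians designed to prevent it. In (1.1) long edges are expensive, and the complete graph may be out of reach. This raises a question that seems not to have been considered. {\it What does the graph (1.1) turn into when it is rewarded for having many walks or triangles, or is conditioned to have them, and when does this happen?}

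We answer it for $\psi^2(x)\sim|x|^a$, under the growth conditions (2.2), and for every connected pattern with $v\ge3$ vertices. If $a>v-2$, the new phase is a complete band, in which almost all pairs up to an explicit distance are joined. It appears through a first order transition at an explicit coupling $g_*$. The same number is the asymptotic radius of convergence of $\log Z(g)$ and the slope of the linear part of the upper tail. If $a\le v-2$, the interaction radius does not prevent collapse.

Here is an example. Let $T$ be the number of triangles and let $\delta>0$ be fixed. In the classical ensemble $G(N,p)$ with $N^{-1/2}\ll p\ll1$, one has \cite{LZ,HMS}
$$
-\log\bP\big(T\ge(1+\delta)\bE T\big)\sim\min\{\delta^{2/3}/2,\ \delta/3\}\,N^2p^2\log(1/p),
$$
where the two terms come from a clique and a hub. Now take (1.1) with $\psi^2(x)=x^2$, and assume (2.2) and $c^3\gg N^2R\log^{3/2}(N/c)$. Our results give
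$$
-\log\bP\big(T\ge(1+\delta)\bE T\big)\sim\frac{2\pi\delta}{9}\,\frac{c^3R}{N^2}\,\sqrt{\log(N/c)} .
\eqno(1.4)
$$
This includes the graphs of bounded average degree of \cite[Section 6.3]{K24} with $R\asymp N^s$, $0<s<1/4$.

Sharp upper tails in sparse $G(N,p)$ were obtained in \cite{CDe,LZ,HMS,BB}. For irregular patterns, the recent paper \cite{CHMS} covers a range of $p$ that depends on the pattern. Gaussian moderate deviations were derived from cumulant bounds in \cite{DE,FMN}; see also \cite{AOG} for triangles. These papers do not treat (1.1) with $R=o(N)$. Among spatial models, localization in the upper tail was proved for the edge count of random geometric graphs \cite{CH}. Connectivity and random walks on random subgraphs of a band are studied in \cite{CLS}.

Our tools are the rearrangement inequality of \cite{BLL}, the FKG inequality \cite{FKG} and the cluster expansion of \cite{KP}. The main step is to deduce from the FKG inequality that the expansion converges all the way to the transition. The idea of showing that the entropy of planted structures is negligible against their cost is central in \cite{HMS}, where it is carried out differently. The division of an excess between a Gaussian background and a droplet is familiar from the Ising model \cite{BCK}.

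Section 2 states the results. Section 3 solves the extremal problem that singles out the band. Section 4 estimates sums over connected diagrams of all sizes. Section 5 treats the free energy, and Section 6 the upper tails.

\section{Main results}

Let $\psi$ be an even continuous real function such that
$$
\lim_{x\to\infty}\psi^2(x)/x^a=1
\eqno(2.1)
$$
for some $a>0$. Put $p=c/N$, $\beta=\log(1/p)$ and $\rho=R\beta^{1/a}$. All limits are taken along sequences $c=c(N)$, $R=R(N)$ with
$$
\beta\to\infty,\qquad\beta=o(R),\qquad\rho=o(N).
\eqno(2.2)
$$
The average degree is of order $cR/N$. It may vanish, stay bounded or diverge.

We identify a graph with its set of edges. Fix a connected simple graph $H$ on $\{1,\dots,v\}$, $v\ge3$, with $h$ edges, and put $b=v-2$. Let $X(G)$ be the number of homomorphisms from $H$ to $G$. Paths and cycles give the variables (1.2). Let $\sigma^2$ be the variance of $X$ under (1.1).

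Denote by $\kappa$ the $(v-1)$-dimensional volume of the polytope
$$
\Pi=\{y\in\bR^v:\ y_1=0,\ |y_i-y_j|\le1\ \hbox{for all}\ ij\in H\}.
$$
It equals $2^q$ for the path with $q$ edges and $3$ for the triangle. We introduce
$$
K(x)=x+\frac{x^{a+1}}{a+1},\qquad
\theta_*=\inf_{x>0}\frac{K(x)}{\kappa x^{b+1}},\qquad
g(\theta)=\frac{\theta\beta}{\rho^{b}},\qquad g_*=g(\theta_*).
\eqno(2.3)
$$
Then $\theta_*=0$ for $a<b$, and $\theta_*=1/(\kappa(a+1))$ for $a=b$. For $a>b$ the infimum is attained at a single point $x_*$, and
$$
x_*=\Big(\frac{b(a+1)}{a-b}\Big)^{1/a},\qquad\theta_*=\frac{a}{\kappa(a-b)x_*^{b}} .
\eqno(2.4)
$$

\vs
{\bf Theorem 2.1.} {\it Assume (2.1), (2.2) and $a\ge b$. Then for every $\vep\in(0,1)$,
$$
\sup_{k\ge3}\ \frac{|\Cum_k(X)|}{k!\,\sigma^2}\,\big((1-\vep)g_*\big)^{k-2}\to0 .
\eqno(2.5)
$$
The radius of convergence of the series $\sum_k\Cum_k(X)g^k/k!$ is $g_*(1+o(1))$.}
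\vs

Let $B(L,r)$ be the graph on $L$ consecutive integers in which all pairs at distance at most $r$ are joined. We call it a band. For $a>b$ put
$$
\CF(\theta)=\max_{x\ge0}\big(\theta\kappa x^{b+1}-K(x)\big).
\eqno(2.6)
$$
This continuous function vanishes for $\theta\le\theta_*$ and is positive for $\theta>\theta_*$. In the latter case the maximum is attained only at the larger root $x_\theta$ of $x^{-b}+x^{a-b}=\theta\kappa(b+1)$. This root increases continuously from $x_*$ to infinity.

\vs
{\bf Theorem 2.2.} {\it Assume (2.1) and (2.2). Fix $\theta>0$, put $g=g(\theta)$, and let $G'$ have the law $\mu_g$.

\vskip0.1cm
i) If $\theta<\theta_*$, then $G'$ can be coupled with the graph $G$ of (1.1) so that $G\subset G'$ and $\bE|G'\setminus G|=o(\bE|G|)$.

\vskip0.1cm
ii) If $a>b$, then $\log Z(g)/(N\rho\beta)\to\CF(\theta)$. If moreover $\theta>\theta_*$, then
$$
\frac{|G'\,\triangle\,B(N,x_\theta\rho)|}{N\rho}\to0\quad\hbox{in probability},
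\eqno(2.7)
$$
where the band is placed on $\rL_N$.

\vskip0.1cm
iii) If $a\le b$ and $\theta>\theta_*$, then there is $\delta>0$ such that $|G'|\ge\delta N^2$ with probability tending to one.}
\vs

{\it Remark 1.} The Gaussian profile $\psi^2(x)=x^2$ therefore prevents collapse for triangles and two-step walks. It does not do so for $Y^{(q)}$ with $q\ge3$ or for $X^{(q)}$ with $q\ge4$.

{\it Remark 2.} For $cR/N\gg1$, the limiting cumulants of $(N/cR)^{q-1}Y^{(q)}$ form a series with a positive radius of convergence. For $cR/N\ll1$, those of $Y^{(q)}$ form an entire series \cite[Section 8.1]{K24}. Let $a\ge q-1\ge1$. By Theorem 2.1, the radii before passing to the limit are asymptotic to $\theta_*\beta^{1-b/a}p^b$ and $g_*$, respectively, and both tend to zero. So the series of limiting cumulants do not locate the transition.

We pass to the upper tail and write $I(t)=-\log\bP(X\ge\bE X+t)$, where $t=t(N)>0$.

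\vs
{\bf Theorem 2.3.} {\it Assume (2.1), (2.2) and $a\ge b$.

\vskip0.1cm
i) If $t\gg\sigma$ and $\limsup t/(g_*\sigma^2)<1$, then $I(t)\sim t^2/(2\sigma^2)$.

\vskip0.1cm
ii) If $\liminf t/(g_*\sigma^2)\ge1$ and $\rho^v\ll t\ll N\rho^{v-1}$, then
$$
I(t)\sim g_*t-\tfrac12g_*^2\sigma^2 .
\eqno(2.8)
$$
In particular, if $\bE X\gg\rho^v$, then $I(\delta\,\bE X)\sim\delta g_*\bE X$ for every fixed $\delta>0$.

\vskip0.1cm
iii) If $a>b$ and $t/(N\rho^{v-1})\to\kappa x^{v-1}$ with $0<x<\infty$, then
$$
\frac{I(t)}{N\rho\beta}\to
\begin{cases}\theta_*\kappa x^{v-1},& x\le x_*,\\ K(x),& x\ge x_*.\end{cases}
\eqno(2.9)
$$}

{\it Remark 3.} For $X=\Tr A^3$ and $\psi^2(x)=x^2$ we have $x_*=\sqrt3$, $g_*=2\sqrt\beta/(3\sqrt3R)$ and $\bE X\sim\pi c^3R^2/(\sqrt3N^2)$. This gives (1.4).

{\it Remark 4.} If $a>b$ and $g_*\sigma^2\gg\rho^v$, the three cases cover all $t$ with $\sigma\ll t=O(N\rho^{v-1})$, after passing to subsequences. By (4.5), it is enough that $Np^{2h-1}\gg R\beta^{v/a}$. We make no claim for $g_*\sigma^2\le t=O(\rho^v)$, where the band would be no longer than a constant times its width.

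To describe the conditioned graph, let $a>b$ and fix $M>0$ and $\delta\in(0,1/2)$. We say that $i\in\bZ$ is a {\it band point} of $G$ if $G$ contains at least a fraction $1-\delta$ of the pairs
$$
\{j,j+\ell\},\qquad i\le j<i+M\rho,\quad1\le\ell\le x_*\rho .
$$
A long band $B(L,x_*\rho)$ has about $\kappa(x_*\rho)^{v-1}$ homomorphisms per vertex. We therefore put
$$
Q(G)=\kappa(x_*\rho)^{v-1}\cdot\#\{\hbox{band points of }G\}.
$$

\vs
{\bf Theorem 2.4.} {\it Assume (2.1), (2.2) and $a>b$, and let $t$ be as in Theorem 2.3 (ii). Then for all $M>0$ and $\delta\in(0,1/2)$,}
$$
\bP\big(Q\ge t-g_*\sigma^2-\delta t\ \big|\ X\ge\bE X+t\big)\to1 .
\eqno(2.10)
$$

Below, inequalities are asserted for all sufficiently large $N$. Constants $C$ may depend on $H$, $\psi$ and the fixed parameters. The sign $|\cdot|$ denotes cardinality for graphs and Lebesgue measure for subsets of $\bR$.

\section{Graphs and their costs}

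A pair $e$ of integers at distance $\ell=\ell(e)$ has probability $p_e=\ex^{-w_\ell}$, where $w_\ell=\beta+\psi^2(\ell/R)$. The {\it cost} of a finite graph $G$ on $\bZ$ is $w(G)=\sum_{e\in G}w_{\ell(e)}$. By (2.1), $|\psi^2(x)-x^a|\le\vep x^a+C_\vep$ for $x\ge0$. Hence
$$
w_\ell=(1+o(1))\,\beta(1+s^a)\quad\hbox{uniformly in }\ell\ge1\hbox{ and }|\rho s-\ell|\le1 .
\eqno(3.1)
$$
Also, for fixed $\vep>0$, on an interval of at most $2N$ integers we have
$$
\sum_ep_e^\vep\le CNRp^\vep\le NR,\qquad\sum_G\ex^{-\vep w(G)}=\prod_e(1+p_e^\vep)\le\ex^{NR}.
\eqno(3.2)
$$
Note that $NR=o(N\rho\beta)$.

\subsection{Rearrangement of edge lengths}

Given $G$, put $W(x,y)=1$ if $\{\lfloor\rho x\rfloor,\lfloor\rho y\rfloor\}\in G$, and $W(x,y)=0$ otherwise. Let
$$
\Omega_s=\{z\in\bR:W(z,z+s)=1\},\qquad\nu(s)=|\Omega_s|,\qquad U_\tau=\{s>0:\nu(s)>\tau\}.
$$
If $n_\ell$ is the number of edges of length $\ell$, with $n_0=0$, then
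$$
\nu(s)=\rho^{-1}\sum_{\ell\in\bZ}n_{|\ell|}\,(1-|\rho s-\ell|)_+ .
\eqno(3.3)
$$
In particular, $\nu\le N/\rho$ for graphs on $\rL_N$.

For $U\subset(0,\infty)$ write $\omega(U)=\int_U(1+s^a)\,ds$. Clearly $\omega(U)\ge K(|U|)$. The identity
$$
\omega(U)-K(x)-(1+x^a)(|U|-x)=\int_{U\triangle(0,x)}|s^a-x^a|\,ds
$$
shows that, for a sequence of sets and a fixed $x>0$,
$$
|U|\to x\ \hbox{ and }\ \omega(U)\to K(x)\quad\hbox{imply}\quad\omega\big(U\triangle(0,x)\big)\to0 .
\eqno(3.4)
$$

\vs
{\bf Lemma 3.1.} {\it Uniformly over finite graphs $G$ on $\bZ$,
$$
X(G)\le\kappa\rho^v\int_0^\infty|U_\tau|^{b+1}d\tau,\qquad
w(G)=(1+o(1))\,\beta\rho^2\int_0^\infty\omega(U_\tau)\,d\tau .
\eqno(3.5)
$$
Consequently, $g_*X(G)\le(1+o(1))\,w(G)$.}

\vs
{\it Proof.} We have $X(G)=\rho^v\int\prod_{ij\in H}W(x_i,x_j)\,dx$. Substitute $x_i=z+y_i$ with $y_1=0$. Then $X(G)=\rho^v\int\chi(y)\,dy$, where
$$
\chi(y)=\int\prod_{ij\in H}W(z+y_i,z+y_j)\,dz\le\min_{ij\in H}\nu(y_i-y_j)
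=\int_0^\infty\prod_{ij\in H}{\bf 1}\{|y_i-y_j|\in U_\tau\}\,d\tau .
\eqno(3.6)
$$
The inequality of Brascamp, Lieb and Luttinger \cite{BLL} concerns integrals $\int\prod_kf_k(l_k(y))\,dy$, with linear forms $l_k$ and nonnegative functions $f_k$ on $\bR$. It says that such an integral does not decrease when each $f_k$ is replaced by its symmetric decreasing rearrangement. For fixed $\tau$, the $y$-integral of the last product in (3.6) is therefore at most the volume of $|U_\tau|\Pi$. This proves the first relation of (3.5).

By (3.1) and (3.3), $w(G)=(1+o(1))\beta\rho^2\int_0^\infty\nu(s)(1+s^a)\,ds$, which is the second relation. The last claim follows from $\theta_*\kappa|U|^{b+1}\le K(|U|)\le\omega(U)$. $\Box$

\vs
{\bf Lemma 3.2.} {\it Let $B=B(L,x\rho)$. Uniformly in $x$ bounded away from zero and $L\ge2vx\rho$,}
$$
w(B)\le(1+o(1))L\rho\beta K(x),\qquad
(1-o(1))(L-2vx\rho)\le\frac{X(B)}{\kappa(x\rho)^{v-1}}\le(1+o(1))L .
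$$

{\it Proof.} The first bound follows from (3.1). For the second, fix the image of vertex $1$. If it is at distance at least $(v-1)x\rho$ from both ends, the homomorphisms correspond to the integer points of $x\rho\Pi$ outside the hyperplanes $y_i=y_j$, $ij\in H$. There are $(1+o(1))\kappa(x\rho)^{v-1}$ such points. For other images of vertex $1$ this number is an upper bound. $\Box$

\subsection{Nearly optimal graphs}

{\bf Lemma 3.3.} {\it Let $a>b$, and fix $M$ and $\delta$ in the definition of $Q$. For every $\vep>0$ there is $\eta>0$ such that, for large $N$, every finite graph satisfies}
$$
(1+\eta)g_*X(G)\le w(G)\qquad\hbox{\it or}\qquad Q(G)\ge(1-\vep)X(G).
$$

{\it Proof.} Suppose not. Then along a subsequence there are nonempty graphs with $g_*X/w\to1$ and $Q<(1-\vep)X$. Define $L$ by $\int\omega(U_\tau)\,d\tau=LK(x_*)$. Then
$$
X\sim\kappa x_*^{v-1}\rho^vL .
\eqno(3.7)
$$

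We first determine $\nu$. The ratio $K(x)/x^{b+1}$ has a unique minimum and tends to infinity at $0$ and at $\infty$. By (3.4), for each $\vep'>0$ there is therefore $\eta'>0$ such that
$$
\theta_*\kappa|U|^{b+1}\le(1-\eta')\,\omega(U)\quad\hbox{whenever}\quad\omega\big(U\triangle(0,x_*)\big)>\vep'.
$$
By (3.5), the levels $\tau$ with such $U_\tau$ contribute $o(L)$ to $\int\omega(U_\tau)\,d\tau$. Letting $\vep'\to0$ slowly, we obtain a set $T$ of levels with
$$
\sup_{\tau\in T}\omega\big(U_\tau\triangle(0,x_*)\big)\to0,\qquad\int_{\tau\notin T}\omega(U_\tau)\,d\tau=o(L),\qquad|T|\sim L .
$$
It follows that
$$
\int_\bR\big|\nu(s)-L\,{\bf 1}\{|s|<x_*\}\big|\,ds=o(L).
\eqno(3.8)
$$

Next, the integral of (3.6) over $y\notin x_*\Pi$ is $o(L)$. Indeed, the levels outside $T$ contribute $o(L)$ by the proof of Lemma 3.1. For $\tau\in T$, some edge $ij$ has $|y_i-y_j|\in U_\tau\setminus(0,x_*)$, and integration along a spanning tree containing $ij$ gives $o(1)$. So (3.7) implies $\int_{x_*\Pi}\chi\,dy\sim\kappa x_*^{v-1}L$.

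Label $H$ so that vertex $1$ is adjacent to $2$ and $3$; this does not change $\kappa$. Then $\chi(y)\le|\Omega_{y_2}\cap\Omega_{y_3}|$, and (3.8) gives
$$
\int_{x_*\Pi}|\Omega_{y_2}\triangle\Omega_{y_3}|\,dy\le\int_{x_*\Pi}\big(\nu(y_2)+\nu(y_3)-2\chi(y)\big)\,dy=o(L).
$$
The polytope $x_*\Pi$ contains $\{0\}\times J^{v-1}$ for every interval $J\ni0$ of length $x_*$. We use this for $J=[-x_*,0]$, $[-x_*/2,x_*/2]$ and $[0,x_*]$. By the triangle inequality, the integral of $|\Omega_s\triangle\Omega_{s'}|$ over $[-x_*,x_*]^2$ is $o(L)$. Hence one of the sets $\Omega=\Omega_{s'}$ satisfies
$$
\int_{-x_*}^{x_*}|\Omega_s\triangle\Omega|\,ds=o(L),
$$
and $|\Omega|\sim L$ by (3.8).

Since $\Omega_{-s}=\Omega_s+s$, the function $u\mapsto|\Omega\triangle(\Omega+u)|$ has integral $o(L)$ over $[0,x_*]$. It is subadditive, so the same holds over $[0,M]$. Therefore
$$
\int_\Omega dz\int_0^M\!\!\int_0^{x_*}\big(1-W(z+u,z+u+s)\big)\,ds\,du
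=\int_0^M\!\!\int_0^{x_*}|(\Omega+u)\setminus\Omega_s|\,ds\,du=o(L).
$$
The inner double integral on the left is thus $o(1)$ on a set of $z$ of measure $(1-o(1))L$. For every such $z$, the integer $\lfloor\rho z\rfloor$ is a band point. So there are at least $(1-o(1))L\rho$ band points, and $Q\ge(1-o(1))X$ by (3.7). This is a contradiction. $\Box$

\section{Connected diagrams and their contributions}

Throughout this section $a\ge b$, so that $\theta_*>0$.

\subsection{Diagrams of bounded size}

An {\it element} is a map $\phi:\{1,\dots,v\}\to\rL_N$ that sends adjacent vertices of $H$ to distinct points. Its support is the graph $F_\phi=\{\{\phi(i),\phi(j)\}:ij\in H\}$. Thus $X(G)=\#\{\phi:F_\phi\subset G\}$. A set or sequence of elements is a {\it connected diagram} if it cannot be split into two nonempty parts whose supports have no common edge. The support of a diagram is the union of the supports of its elements.

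For a nonempty graph $\gamma$ and a complex number $g$, put
$$
z_g(\gamma)=\sum_\Phi(\ex^g-1)^{|\Phi|}
=\sum_{k\ge1}\frac{g^k}{k!}\,\#\{\hbox{connected $(\phi_1,\dots,\phi_k)$ with support }\gamma\},
\eqno(4.1)
$$
where $\Phi$ runs over connected sets of elements with support $\gamma$. The second form shows that $|z_g(\gamma)|\le z_{\bar g}(\gamma)$ for $|g|\le\bar g$. Expand $\prod_\phi(1+(\ex^g-1){\bf 1}\{F_\phi\subset G\})$ and split each set of elements into connected parts. This gives
$$
\ex^{gX(G)}=\sum_\Gamma\prod_{\gamma\in\Gamma}z_g(\gamma){\bf 1}\{\gamma\subset G\},\qquad
Z(g)=\sum_\Gamma\prod_{\gamma\in\Gamma}z_g(\gamma)\,\ex^{-w(\gamma)},
\eqno(4.2)
$$
where $\Gamma$ runs over families of pairwise edge-disjoint nonempty graphs on $\rL_N$.

Fix $m\ge2h$. Let $\Sigma_k$ be the sum of $\ex^{-w(\gamma)}$ over the connected sequences of $k$ elements whose support $\gamma$ has at most $m$ edges.

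\vs
{\bf Lemma 4.1.} {\it There is $D=D(N)$ with $g_*D\to0$ such that}
$$
\Sigma_k\le k!\,D^{k-1}\bE X\quad(k\ge1),\qquad\Sigma_k\le2\,k!\,D^{k-2}\sigma^2\quad(k\ge2).
\eqno(4.3)
$$
{\it Moreover,}
$$
g_*\sigma^2=o(\bE X),\qquad g_*\bE X=o(NRp),
\eqno(4.4)
$$
$$
\sigma^2\ge C^{-1}NR^{2v-3}p^{2h-1},\qquad g_*^2\sigma^2\ge C^{-1}NRp^{2h-1}.
\eqno(4.5)
$$

{\it Proof.} Let $d\le CRp$ be the maximal expected degree, and put
$$
D=\max_{|S|\le m}\ \sum_{\phi:\,F_\phi\cap S\ne\emptyset}\ex^{-w(F_\phi\setminus S)}.
$$
There are at most $2hm$ ways to map an edge of $H$ onto an edge of $S$. Place the other $b$ vertices in an order in which each has an earlier neighbor. Each goes either to one of at most $2m+v$ points already present, or to a new point. In the second case it creates a new edge outside $S$, whose probability sums to at most $d$. Hence $D\le C(1+d)^b$, and in the same way $\bE X\le CNd(1+d)^b$. By (2.2),
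$$
g_*(1+d)^b\le C\beta(R^{-1}+p)^b\to0 .
$$
This proves $g_*D\to0$ and the second relation of (4.4).

Elements with disjoint supports contribute nothing to the variance. Any other pair contributes $\ex^{-w(F_\phi\cup F_{\phi'})}(1-\ex^{-w(F_\phi\cap F_{\phi'})})$. Therefore $(1-p)\Sigma_2\le\sigma^2\le\Sigma_2\le D\,\bE X$, which gives the first relation of (4.4). Every connected sequence has a permutation all of whose initial segments are connected. Summing over its elements from the last one backwards gives (4.3).

For (4.5), keep the pairs of injective elements that agree on the ends of a fixed edge of $H$, have otherwise disjoint ranges, and lie in an interval of length $R$. There are at least $C^{-1}NR^{2v-3}$ of them, and each contributes at least $C^{-1}p^{2h-1}$. Finally, $g_*\ge\theta_*R^{-b}$ because $a\ge b$. $\Box$

\subsection{Diagrams of arbitrary size}

Counting elements one at a time, we see that
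$$
X(G\cup G')+X(G\cap G')\ge X(G)+X(G').
\eqno(4.6)
$$
So a product measure tilted by $\ex^{gX}$, $g\ge0$, satisfies the lattice condition of \cite{FKG}. Under such a measure, two increasing events are positively correlated, and so are two decreasing events.

\vs
{\bf Lemma 4.2.} {\it Fix $0<s\le1$ and $0<\theta<s\theta_*$, and put $g=g(\theta)$. Let $\mu$ be the product measure on $\rL_N$ with edge probabilities $p_e^s$, tilted by $\ex^{gX}$. Then $\max_e\mu(e\in G)\to0$.}

\vs
{\it Proof.} By Lemma 3.1, $gX\le(s-2\vep)w$ for some fixed $\vep>0$. Let $\tilde\mu$ be the measure defined in the same way on an interval of $2N$ integers. Its normalizing constant is at least $1$, so $\tilde\mu(G)\le\ex^{-2\vep w(G)}$. By (3.2), $\bE_{\tilde\mu}\ex^{\vep w}\le\ex^{NR}$. Jensen's inequality gives $\bE_{\tilde\mu}w\le NR/\vep$.

The long interval contains $N+1$ translates of $\rL_N$. The event that all edges lie in a given translate is decreasing, and conditioning on it turns $\tilde\mu$ into a translate of $\mu$. By the FKG inequality, each of the corresponding translates of a pair $e$ has $\tilde\mu$-probability at least $\mu(e\in G)$. With $m_\ell=\max_{\ell(e)=\ell}\mu(e\in G)$, we obtain
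$$
\sum_{\ell=1}^{N-1}m_\ell w_\ell\le R/\vep .
$$
Let $j(\tau)=\#\{\ell:m_\ell>\tau\}$. By (3.1), the sum of $w_\ell$ over any $j$ distinct lengths is at least $\frac12\beta\rho K(j/\rho)\ge\frac12\theta_*\kappa\beta\rho(j/\rho)^{b+1}$. Therefore
$$
\int_0^1\big(j(\tau)/\rho\big)^{b+1}d\tau\le\frac{CR}{\beta\rho}\to0 .
\eqno(4.7)
$$

Now fix $e$ and put $\Delta=X(G\cup\{e\})-X(G\setminus\{e\})$. With an empty minimum equal to $1$,
$$
\bE_\mu\Delta\le\sum_{\phi:\,e\in F_\phi}\ \min_{e'\in F_\phi\setminus\{e\}}m_{\ell(e')}\le2h\int_0^1\big(2j(\tau)+2\big)^b\,d\tau .
$$
For the second inequality, map an edge of $H$ onto $e$ and place the other vertices as in Lemma 4.1. If the minimum exceeds $\tau$, each step has one of at most $j(\tau)+1$ lengths.

By (4.7) and H\"older's inequality, $\bE_\mu\Delta=o(\rho^b)$. That is, $g\,\bE_\mu\Delta=o(\beta)$ uniformly in $e$. Given all other edges, the probability of $e$ is at most $2p^s\ex^{g\Delta}$. By Markov's inequality,
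$$
\mu(e\in G)\le2p^{s/2}+\mu(g\Delta>s\beta/2)\to0 .\qquad\Box
$$

The next lemma says that the entropy of diagrams is negligible against their cost. It holds above the transition as well.

\vs
{\bf Lemma 4.3.} {\it Fix $\bar\theta>0$ and $\vep\in(0,1)$, and put $\bar g=g(\bar\theta)$. Then for large $N$ and every pair $e$,}
$$
\sum_{\gamma\ni e}z_{\bar g}(\gamma)\,\ex^{-\bar gX(\gamma)-\vep w(\gamma)}\le1 .
\eqno(4.8)
$$

{\it Proof.} Let $\mu$ be the measure of Lemma 4.2 with $s=\vep/2$ and $0<\theta<\min(\bar\theta,s\theta_*)$, and let $g=g(\theta)$. By (4.2), its normalizing constant is $Z'=\sum_\Gamma\prod_{\gamma\in\Gamma}z_g(\gamma)\ex^{-sw(\gamma)}$. Let $Z'_\gamma$ be the same sum over the families edge-disjoint from $\gamma$. It equals the mean of $\ex^{gX(G\setminus\gamma)}$ under the product measure. By the FKG inequality and Lemma 4.2,
$$
Z'_\gamma\ge Z'\,\mu(G\cap\gamma=\emptyset)\ge Z'\,2^{-|\gamma|}.
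$$
A family $\Gamma$ has at most one member containing $e$, so $Z'\ge\sum_{\gamma\ni e}z_g(\gamma)\ex^{-sw(\gamma)}Z'_\gamma$. Thus
$$
\sum_{\gamma\ni e}z_g(\gamma)\,\ex^{-\vep w(\gamma)/2}\,2^{-|\gamma|}\le1 .
\eqno(4.9)
$$

It remains to pass from $g$ to $\bar g$. Keep each of the $X(\gamma)$ elements supported in $\gamma$ independently with probability $x$. Let $u(x)$ be the probability that the kept set is connected with support $\gamma$. This event is increasing, and $z_g(\gamma)\ex^{-gX(\gamma)}=u(1-\ex^{-g})$.

Any connected set with support $\gamma$ has a subset of at most $|\gamma|$ elements with the same property. Indeed, one can add elements one at a time so that each meets the current support and enlarges it. So at most $|\gamma|$ elements are pivotal on the event. By Russo's formula \cite{R}, $xu'(x)$ is the expectation of the number of pivotal elements times the indicator of the event. Hence $xu'(x)\le|\gamma|u(x)$, and $u(x)/x^{|\gamma|}$ is non-increasing. Since $(1-\ex^{-\bar g})/(1-\ex^{-g})\le\bar\theta/\theta$, we get
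$$
z_{\bar g}(\gamma)\,\ex^{-\bar gX(\gamma)}\le(\bar\theta/\theta)^{|\gamma|}z_g(\gamma).
$$
Finally, $(2\bar\theta/\theta)^{|\gamma|}\le\ex^{\vep w(\gamma)/2}$ because $w(\gamma)\ge\beta|\gamma|$. Now (4.8) follows from (4.9). $\Box$

\subsection{Convergence of the expansion}

We use the theorem of Koteck\'y and Preiss \cite{KP} in the form given in \cite[Chapter 5, Theorem 5.4]{FV}. Join $i$ and $j$ when the graphs $\gamma_i$ and $\gamma_j$ share an edge. Let $l!\,\varphi(\gamma_1,\dots,\gamma_l)$ be the sum of $(-1)^{\#{\rm edges}}$ over the connected spanning subgraphs of the resulting graph on $\{1,\dots,l\}$. Suppose that weights $\hat\zeta\ge0$ satisfy
$$
\sum_{\gamma:\,\gamma\cap\gamma'\ne\emptyset}\hat\zeta(\gamma)\,\ex^{|\gamma|}\le|\gamma'|\quad\hbox{for all }\gamma'.
$$
Then for all complex weights with $|\zeta|\le\hat\zeta$,
$$
\sum_\Gamma\prod_{\gamma\in\Gamma}\zeta(\gamma)=\exp\sum_{l\ge1}\sum_{\gamma_1,\dots,\gamma_l}\varphi\prod_i\zeta(\gamma_i),
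\qquad
\sum_{l\ge1}\sum_{\gamma_1,\dots,\gamma_l}|\varphi|\prod_i\hat\zeta(\gamma_i)\le\sum_\gamma\hat\zeta(\gamma)\,\ex^{|\gamma|}.
\eqno(4.10)
$$

The next lemma contains a penalty $\Lambda$. It is needed for Theorem 2.4, and is zero elsewhere.

\vs
{\bf Lemma 4.4.} {\it Fix $\bar\theta>0$ and $\vep\in(0,1/3)$, and put $\bar g=g(\bar\theta)$. Let $\Lambda=\Lambda_N\ge0$ be a function of graphs such that, for large $N$,
$$
\bar gX(\gamma)-\Lambda(\gamma)\le(1-3\vep)\,w(\gamma)\quad\hbox{for all }\gamma .
\eqno(4.11)
$$
Suppose also that, for each fixed $m$ and large $N$, $\Lambda$ vanishes on graphs with at most $m$ edges. Then the function
$$
Z_\Lambda(g)=\sum_\Gamma\prod_{\gamma\in\Gamma}z_g(\gamma)\,\ex^{-w(\gamma)-\Lambda(\gamma)}
$$
has no zeros in the disc $|g|\le\bar g$, and}
$$
\max_{|g|\le\bar g}\big|\log Z_\Lambda(g)-g\,\bE X-\tfrac12g^2\sigma^2\big|=o(\bar g^2\sigma^2).
\eqno(4.12)
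$$

{\it Proof.} Put $\hat\zeta(\gamma)=z_{\bar g}(\gamma)\,\ex^{-w(\gamma)-\Lambda(\gamma)}p^{-\vep|\gamma|/2}$. We have $\ex^{|\gamma|}p^{-\vep|\gamma|/2}\le\ex^{\vep w(\gamma)}$. So (4.11), (4.8) and (3.2) give
$$
\sum_{\gamma\ni e}\hat\zeta(\gamma)\,\ex^{|\gamma|}\le p_e^\vep\le1,\qquad\sum_\gamma\hat\zeta(\gamma)\,\ex^{|\gamma|}\le NR .
\eqno(4.13)
$$
Thus (4.10) applies throughout the disc, and the series for $\log Z_\Lambda$ converges uniformly there.

Fix an integer $m\ge4h/\vep$ and write $\log Z_\Lambda=f_1+f_2$, where $f_1$ collects the terms with $\sum_i|\gamma_i|\le m$. By (4.10), (4.13) and (4.5),
$$
\max_{|g|\le\bar g}|f_2(g)|\le NRp^{\vep m/2}\le NRp^{2h}=o(\bar g^2\sigma^2).
$$
By Cauchy's inequalities, this remains true after the Taylor terms of degree at most $2$ are removed from $f_2$.

The penalty does not enter $f_1$, and $|\varphi|\le C$ in its terms. Substitute the second form of (4.1). When $\varphi\ne0$, the sequences attached to $\gamma_1,\dots,\gamma_l$ concatenate to a connected sequence with support $\bigcup\gamma_i$, and $\sum w(\gamma_i)\ge w(\bigcup\gamma_i)$. Also $l\le m$ and $\sum_{k_1+\dots+k_l=k}\prod_i1/k_i!\le l^k/k!$. For $k\ge3$, the coefficient of $g^k$ in $f_1$ is therefore at most
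$$
Cm^k\Sigma_k/k!\le C'\sigma^2(mD)^{k-2}
$$
in absolute value. Since $\bar gD\to0$, the terms of degree at least $3$ in $f_1$ sum to $o(\bar g^2\sigma^2)$.

Finally, $z_g(\gamma)=O(g^3)$ at $g=0$ when $|\gamma|>2h$. So $Z_\Lambda$ and $Z$ agree to second order, and the terms of degree at most $2$ in $\log Z_\Lambda$ are $g\,\bE X+g^2\sigma^2/2$. $\Box$

\section{Limiting free energy}

\subsection{Proof of Theorem 2.2}

{\it (i)} Here $\theta_*>0$, so $a\ge b$. Choose a family $\Gamma$ with probability $Z(g)^{-1}\prod_{\gamma\in\Gamma}z_g(\gamma)\ex^{-w(\gamma)}$, independently of $G$. By (4.2), the union $G'$ of $G$ and the members of $\Gamma$ has the law $\mu_g$. Moreover,
$$
\bE|G'\setminus G|\le\sum_\gamma|\gamma|\,z_g(\gamma)\,\ex^{-w(\gamma)}.
$$
By Lemma 3.1, condition (4.11) holds with $\bar g=g$, $\Lambda=0$ and some $\vep>0$. Take $m$ as in the proof of Lemma 4.4. By (4.13), the graphs with $|\gamma|>m$ contribute at most $NRp^{2h}$. By (4.3) and (4.4), the others contribute at most
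$$
m\sum_{k\ge1}g^k\Sigma_k/k!\le2mg\,\bE X=o(NRp).
$$
Since $\bE|G|\ge C^{-1}NRp$, statement (i) follows.

\vs
{\it (ii)} For graphs on $\rL_N$, the integrals in (3.5) extend over $\tau\le N/\rho$. So for fixed $\vep\in(0,1/2)$,
$$
gX(G)-(1-\vep)w(G)\le N\rho\beta\,(1-2\vep)\,\CF\Big(\frac\theta{1-2\vep}\Big).
\eqno(5.1)
$$
We have $Z(g)\le\sum_G\ex^{gX(G)-w(G)}$. Relations (5.1) and (3.2) give $\limsup\log Z(g)/(N\rho\beta)\le\CF(\theta)$. On the other hand, $Z(g)\ge1$, and $Z(g)\ge\ex^{gX(B)-w(B)}$ for $B=B(N,x\rho)$. Lemma 3.2 gives the matching lower bound.

Now let $\theta>\theta_*$. By (3.2) and the lower bound on $Z(g)$, the inequality
$$
gX-(1-\vep)w\ge N\rho\beta\,(\CF(\theta)-\vep)
$$
holds with $\mu_g$-probability tending to one for each fixed $\vep>0$. Hence it does so for some sequence $\vep=\vep(N)\to0$. Consider graphs that satisfy it. By (5.1) with $1/4$ in place of $\vep$, their cost is $O(N\rho\beta)$. Then (3.5) gives
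$$
\int_0^{N/\rho}\Big(\CF(\theta)-\theta\kappa|U_\tau|^{b+1}+\omega(U_\tau)\Big)\,d\tau=o(N/\rho).
$$
The integrand is nonnegative. For each $\vep'>0$ there is $\eta>0$ such that it is at least $\eta(1+\omega(U_\tau))$ whenever $|U_\tau\triangle(0,x_\theta)|>\vep'$. For bounded $\omega(U_\tau)$, this follows from (3.4) and the uniqueness of $x_\theta$. For large $\omega(U_\tau)$, it follows from $\theta\kappa x^{b+1}\le C+K(x)/2$. Therefore
$$
\int_0^\infty\Big|\nu(s)-\frac N\rho\,{\bf 1}\{s<x_\theta\}\Big|\,ds=\int_0^{N/\rho}|U_\tau\triangle(0,x_\theta)|\,d\tau=o(N/\rho).
$$
By (3.3), the graph has $(x_\theta+o(1))N\rho$ edges of length at most $x_\theta\rho$ and $o(N\rho)$ longer ones. This is (2.7).

\vs
{\it (iii)} For $a\le b$ we have $K(x)/(\kappa x^{b+1})\to\theta_*$ as $x\to\infty$. Choose $\vep>0$ with $\theta(1-2v\vep)>\theta_*$ and apply Lemma 3.2 to $B=B(N,\vep N)$. For some fixed $\delta>0$ we obtain
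$$
\log Z(g)\ge gX(B)-w(B)\ge4\delta gN^v .
\eqno(5.2)
$$
Since $X(G)\le2|G|N^b$, the graphs with fewer than $\delta N^2$ edges have total $\mu_g$-probability at most $\exp(-2\delta gN^v)$. This tends to zero, because $gN^v\ge\theta\beta N^2$. Theorem 2.2 is proved. $\Box$

\subsection{Proof of Theorem 2.1}

By Lemma 3.1, Lemma 4.4 applies with $\Lambda=0$ and $\bar g=(1-\vep)g_*$. So the radius of convergence is at least $(1-\vep)g_*$. Cauchy's inequalities applied to (4.12) give (2.5).

For the opposite bound we use the classical argument of Yang and Lee \cite{YL}. Put $V=N\rho\beta$ if $a>b$, and $V=g_*N^v$ if $a=b$. Suppose that the radius is at least $(1+\vep)g_*$ along a subsequence. Then $u_N(z)=V^{-1}\log Z(zg_*)$ is analytic in $|z|<1+\vep$, and $u_N(0)=0$.

We have $|Z(g)|\le Z(|g|)$. So the real part of $u_N$ is bounded above uniformly, by Theorem 2.2 (ii) if $a>b$ and by $X\le N^v$ if $a=b$. By the Borel--Carath\'eodory inequality, the functions $u_N$ are locally uniformly bounded. For $0\le z\le1/2$, Lemma 3.1 and (3.2) give $0\le u_N(z)\le NR/V\to0$. By Vitali's theorem, $u_N(1+\vep/2)\to0$. This contradicts Theorem 2.2 (ii) if $a>b$, and (5.2) if $a=b$. Theorem 2.1 is proved. $\Box$

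\section{Upper tails}

\subsection{Proof of Theorem 2.3}

Put $f=\log Z$. Apply (2.5) with $\vep/2$ in place of $\vep$. Uniformly in $0\le g\le(1-\vep)g_*$, we get
$$
f''(g)\sim\sigma^2,\qquad f'(g)=\bE X+(1+o(1))g\sigma^2,\qquad f(g)=g\,\bE X+(\tfrac12+o(1))g^2\sigma^2 .
$$
By the exponential Markov inequality,
$$
I(t)\ge gt-(\tfrac12+o(1))g^2\sigma^2 .
\eqno(6.1)
$$
Under $\mu_g$, the variable $X$ has mean $f'(g)$ and variance $f''(g)$. So the event $\CA_g=\{|X-f'(g)|\le2\sigma\}$ has $\mu_g$-probability at least $2/3$. For any $\CA\subset\CA_g$ with $\mu_g(\CA)\ge1/2$,
$$
\bP(\CA)=\bE_{\mu_g}\big({\bf 1}_\CA\,\ex^{f(g)-gX}\big)\ge\tfrac12\exp\big\{-(\tfrac12+o(1))g^2\sigma^2-2g\sigma\big\}.
\eqno(6.2)
$$

{\it (i)} Use (6.1) with $g=t/\sigma^2$. For the opposite bound, take $g=(1+\eta)t/\sigma^2$ with a small fixed $\eta>0$. Then $X\ge\bE X+t$ on $\CA_g$. Apply (6.2) and let $\eta\to0$.

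\vs
{\it (ii)} Since $t\gg\rho^v$, we have $g_*t\to\infty$. Since also $g_*\sigma^2\le(1+o(1))t$, we have $\sigma=o(t)$, and the right-hand side of (2.8) is at least $g_*t/3$. Fix a small $\eta>0$ and put $g=(1-\eta)g_*$. By (6.1),
$$
I(t)\ge g_*t-\tfrac12g_*^2\sigma^2-O(\eta g_*t).
$$

For the opposite bound, put $u=t-g\sigma^2+\eta t$, so that $\eta t\le u\le2t$. Choose a fixed $x$ with $K(x)\le(1+\eta)\theta_*\kappa x^{b+1}$. By Lemma 3.2 and the assumptions on $t$, there is a band $B=B(L,x\rho)$ in $\rL_N$ with $\rho\ll L\ll N$ such that
$$
X(B)\sim u,\qquad w(B)\le(1+2\eta)g_*u .
$$
Lemma 4.2 with $s=1$ gives $\bE_{\mu_g}X(G\cap B)\le X(B)\max_e\mu_g(e\in G)=o(t)$. So (6.2) applies to $\CA=\CA_g\cap\{X(G\cap B)\le\eta t/2\}$. On this event, by (4.6),
$$
X(G\cup B)\ge\bE X+g\sigma^2+u-\eta t/2-o(t)\ge\bE X+t .
$$
Under $\bP$, the graph $G\cup B$ has the law of $G$ conditioned on $B\subset G$. Hence
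$$
I(t)\le w(B)-\log\bP(\CA)\le(1+2\eta)g_*u+\tfrac12g^2\sigma^2+o(g_*t)=g_*t-\tfrac12g_*^2\sigma^2+O(\eta g_*t).
$$
Letting $\eta\to0$ proves (2.8). By (4.4), $g_*\sigma^2=o(\bE X)$ and $\bE X=o(N\rho^{v-1})$. This gives the statement for $t=\delta\,\bE X$.

\vs
{\it (iii)} By Markov's inequality and Theorem 2.2 (ii), for every $\theta>0$,
$$
\liminf\frac{I(t)}{N\rho\beta}\ge\theta\kappa x^{v-1}-\CF(\theta).
$$
Take $\theta=\theta_*$ if $x\le x_*$, and otherwise take $\theta$ with $x_\theta=x$. This gives the lower bound in (2.9).

Conversely, $I(t)\le w(B)$ for every graph $B$ on $\rL_N$ with $X(B)\ge\bE X+t$, and $\bE X=o(t)$. If $x<x_*$, use $B(\lfloor\lambda N\rfloor,x_*\rho)$ with $\lambda\downarrow(x/x_*)^{v-1}$. If $x\ge x_*$, use $B(N,x'\rho)$ with $x'\downarrow x$. Lemma 3.2 gives the upper bound. Theorem 2.3 is proved. $\Box$

\subsection{Proof of Theorem 2.4}

Put $y=t-g_*\sigma^2-\delta t$. We may assume $y>0$, so that $g_*\sigma^2\le t$. Apply Lemma 3.3 with $\vep=\delta/4$, and set
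$$
\xi=\min(\eta/2,\vep),\qquad\bar g=(1+\xi)g_*,\qquad\lambda=\xi(1+2\vep)g_*,\qquad\Lambda=\lambda Q .
$$
In the first case of Lemma 3.3, $\bar gX\le w\,(1+\eta/2)/(1+\eta)$. In the second case,
$$
\bar gX-\Lambda\le\big(1-\xi\vep(1-2\vep)\big)g_*X\le(1-\xi\vep/2)\,w
$$
by Lemma 3.1. So (4.11) holds with a suitable positive constant. A graph with a band point has at least $C^{-1}\rho^2$ edges, so $\Lambda$ vanishes on graphs of bounded size. Thus Lemma 4.4 applies.

Since $\delta<1/2$, edge-disjoint graphs have no common band point. Therefore $Q(G)\ge\sum_{\gamma\in\Gamma}Q(\gamma)$ whenever all members of $\Gamma$ lie in $G$. By (4.2), $\bE\,\ex^{\bar gX-\lambda Q}\le Z_\Lambda(\bar g)$. Markov's inequality and (4.12) now give
\begin{align*}
\log\bP(X\ge\bE X+t,\ Q<y)&\le-\bar gt+\lambda y+\tfrac12\bar g^2\sigma^2+o(g_*t)\\
&=-\big(g_*t-\tfrac12g_*^2\sigma^2\big)-\xi g_*\big(\delta t-\tfrac12\xi g_*\sigma^2-2\vep y\big)+o(g_*t)\\
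&\le-I(t)-\tfrac14\xi\delta g_*t+o(g_*t),
\end{align*}
where the last step uses (2.8). Since $g_*t\to\infty$, relation (2.10) follows. Theorem 2.4 is proved. $\Box$

\end{document}
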